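# A Tight Cache Bound for High-Accuracy Matrix-Free Graph Fractional Fourier Transforms via Sign Selection and Compressed Spectral Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph fractional Fourier transform (GFRFT) is the principal power of a unitary graph Fourier transform (GFT) matrix, and its jump at $\lambda=-1$ obstructs fast evaluation. We ask how much must be stored offline so that any signal can be transformed, at any order in $[-1,1]$ and to relative error $\epsilon$, using $L$ black-box products with the $N\times N$ GFT matrix or its inverse. The signs of the GFT basis vectors, which the definition leaves open, may be chosen offline. For $\epsilon\le1/N$ and $C\log(1/\epsilon)\le L\le\min\{cN,\sqrt N\log(1/\epsilon)\}$, with absolute constants $c,C$, the answer over complex unitary GFT matrices is $\Theta(N^2\log^2(1/\epsilon)/L^2)$ bits. The construction is deterministic and needs no spectral assumption. It rests on a proof that suitable signs leave at most $2N\delta$ eigenvalues within angle $\delta$ of $-1$, for all $\delta$ at once. The lower bound covers adaptive randomized algorithms and holds already for one order and a Haar-random matrix. As a consequence, every GFT that can be applied and inverted in $O(N\log N)$ operations has, after sign selection and preprocessing, a GFRFT costing $O((N\log N)^{4/3})$ operations per signal and order at inverse-polynomial error.

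## I. Introduction

In graph signal processing, the GFT expands a signal in the eigenvectors of a graph shift operator. The GFRFT joins the vertex and spectral domains by a continuous family of unitary transforms [2], and its order can be trained by gradient descent [3]. Training evaluates many orders on one graph, so it is natural to move work into an offline phase.

Yan et al. [1] proposed such an offline–online method. They treat the eigenvalue $-1$ exactly and approximate the remainder by a Fourier series of length $L$ in the GFT matrix. Their method forms the dense operator from a cache of $O(LN^2)$ numbers. For random unitary matrices they predict and observe a normalized mean squared error (NMSE) of order $1/L$, but their rigorous bound deteriorates as eigenvalues approach $-1$. They leave scalable caching and the behavior on real graphs to future work. Exact or approximate fast GFTs are known for many graphs [4], [5], so the underlying question is how far a fast GFT yields a fast GFRFT.

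Three other lines of work are close to ours. First, Kahan [6], O'Dorney [7] and Biborski [8] use sign matrices and determinants to remove the eigenvalue $-1$. O'Dorney bounds every entry of the Cayley transform of an orthogonal matrix by one, which leaves $O(N^2\delta^2)$ eigenvalues within angle $\delta$ of $-1$. We obtain $O(N\delta)$.

Second, deflating the eigenvectors near a discontinuity is standard for the matrix sign function [9]. Implicit deflation bases appear in randomized preconditioning [10], and block Krylov representations appear in exact linear algebra [11]. Our construction uses these ideas and adds an interpolation argument that handles arbitrary eigenvalue clusters.

Third, lower bounds on matrix–vector products are known for linear systems and eigenvalue problems without a cache [12], [13]. We borrow from [12] the principle that the unqueried part of an invariant random matrix stays random. We also use the familiar device of fixing the advice and solving many instances together, as in [14].

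The contributions are the following.

- Every unitary GFT matrix has a choice of signs under which its eigenvalues near $-1$ are at most a constant times as dense as uniform ones. With these signs, the $O(1/L)$ NMSE bound holds for every graph.
- With the same signs, $L$ products and $O(N^2\log^2(N/\epsilon)/L^2)$ further cached bits give spectral-norm error $\epsilon$ at all orders in $[-1,1]$, provided $C\log(N/\epsilon)\le L\le N$.
- We prove a black-box lower bound for complex unitary matrices. In the high-accuracy range of Theorem 1, it matches the construction up to a constant factor, jointly in $N$, $L$ and $\epsilon$.

Section II defines the model and states the main theorem. Section III gives the construction, Section IV proves the lower bound, and Section V concludes.

*Notation:* Vectors and matrices are bold, $j^2=-1$, and $(\cdot)^H$ is the conjugate transpose. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change. Operation counts refer to exact complex arithmetic, with scalar elementary functions at unit cost.

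## II. Preliminaries

### A. Graph Fourier and Fractional Fourier Transforms

A GFT matrix $\mathbf F\in\mathbb C^{N\times N}$, $N\ge2$, is the conjugate transpose of a unitary eigenvector matrix of a Hermitian shift operator. Every unitary matrix arises in this way.

A *sign matrix* is a diagonal matrix $\mathbf D$ with diagonal entries $\pm1$. The matrix $\mathbf U=\mathbf D\mathbf F$ is a GFT matrix of the same operator, with the same frequencies, ordering and spectral filters. Its fractional powers do depend on $\mathbf D$, so every GFRFT presupposes a choice of signs.

Write $\mathbf U=\sum_ie^{j\theta_i}\mathbf v_i\mathbf v_i^H$ with $\theta_i\in(-\pi,\pi]$, and put $f[\mathbf U]=\sum_if(\theta_i)\mathbf v_i\mathbf v_i^H$. The GFRFT is $\mathbf U^\alpha=g_\alpha[\mathbf U]$, where $g_\alpha(\theta)=e^{j\alpha\theta}$. Let $\phi_i\in(-\pi,\pi]$ be the corresponding eigenphases of $-\mathbf U$. Then

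$$\theta_i=\phi_i-\pi\quad\text{if }\phi_i>0,\qquad \theta_i=\phi_i+\pi\quad\text{if }\phi_i\le0.\tag{1}$$

Thus $|\phi_i|$ is the angular distance to $-1$, and $|1+e^{j\theta_i}|\le|\phi_i|$.

### B. Offline–Online Schemes

**Definition 1 (Scheme).** An *$(S,L)$-scheme* assigns to each unitary $\mathbf F$ a cache $\sigma\in\{0,1\}^S$. Each string $\sigma$ specifies a sign matrix $\mathbf D_\sigma$. Given only $\sigma$, an order $\alpha$ and a signal $\mathbf x$, a measurable and possibly randomized online algorithm makes at most $L$ adaptive products with $\mathbf F$ or $\mathbf F^H$ and returns $\mathbf y$. All other computation is free.

The scheme is *$\epsilon$-accurate* at $(\mathbf F,\alpha)$ if

$$\mathbb E\|\mathbf y-(\mathbf D_\sigma\mathbf F)^\alpha\mathbf x\|^2\le\epsilon^2\|\mathbf x\|^2\qquad\text{for all }\mathbf x.$$

Let $S^\star(N,L,\epsilon)$ be the least $S$ for which some scheme is $\epsilon$-accurate for all unitary $\mathbf F$ and all $\alpha\in[-1,1]$.

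**Theorem 1 (Cache–product tradeoff).** *There are $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $C\ln(N/\epsilon)\le L\le cN$,*

$$c\,\frac{N^2\ln^2(1/\epsilon)}{L^2}\le S^\star(N,L,\epsilon)\le N+C\,\frac{N^2\ln^2(N/\epsilon)}{L^2}.$$

*If also $\epsilon\le1/N$ and $L\le\sqrt N\ln(1/\epsilon)$, then $S^\star=\Theta(N^2\ln^2(1/\epsilon)/L^2)$.*

### C. Fourier Series Approximation

The periodic extension of $g_\alpha$ has Fourier coefficients $c_\nu(\alpha)=\sin(\pi(\alpha-\nu))/(\pi(\alpha-\nu))$. We smooth this series with a classical Jackson-type kernel.

**Lemma 1 (Filters).** *Let $n\ge1$ be an integer, $a=1/(8n)$ and $0<\eta\le10^{-4}$. There are trigonometric polynomials $w$ and $p_\alpha$ of degree at most $Cn\ln(1/\eta)$ with the following properties on $[-\pi,\pi]$.*

1. *We have $0\le w\le1$ and $|\phi|w(\phi)\le4a$, and the mean of $w$ is at most $1/n$. Moreover, $w\ge1-\eta$ for $|\phi|\le2a$, and $w\le\eta$ for $|\phi|\ge4a$.*
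2. *For complex $|\alpha|\le2$, $p_\alpha$ is holomorphic in $\alpha$ and $|p_\alpha|\le C$. Moreover, $|p_\alpha(\theta)-e^{j\alpha\theta}|\le C\eta$ for $|\theta|\le\pi-2a$.*

*Proof.* Put $J_0(t)=\sin(40nt)/(80n\sin(t/2))$ and $B=\lceil\frac12\ln(10/\eta)\rceil$. Let $J$ be $J_0^{2B}$ normalized to have integral one. Its degree is below $80nB$. We have $|J_0(t)|\le\pi a/(10|t|)$, and $J_0(t)\ge0.9$ for $|t|\le a/10$. Hence, for $y\ge a$,

$$\int_{y\le|t|\le\pi}J\le\frac{2y\,(\pi a/(10y))^{2B}}{(a/5)\,0.9^{2B}}\le10e^{-2B}\frac ay\le\frac{\eta a}y.\tag{2}$$

Take the periodic convolution $w=J*1_{[-3a,3a]}$. Its mean is $3a/\pi$. By (2), $w\ge1-\eta$ for $|\phi|\le2a$, and $w(\phi)\le4a\eta/|\phi|$ for $|\phi|\ge4a$. This proves part 1.

Put $m_\alpha=(J*g_\alpha)(0)$. By (2),

$$|m_\alpha-1|\le e^{1/4}-1+(1+e^{2\pi})\eta\le\tfrac12.$$

For $|\theta|\le\pi-2a$ and $|t|\le a$, we have $g_\alpha(\theta-t)=e^{j\alpha\theta}g_\alpha(-t)$. Therefore $(J*g_\alpha)(\theta)=m_\alpha e^{j\alpha\theta}+O(\eta)$ for these $\theta$. Take $p_\alpha=(J*g_\alpha)/m_\alpha$. ∎

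Throughout, we use the commuting Hermitian contractions

$$\mathbf W=w[-\mathbf U],\qquad \mathbf X=\frac{(-\mathbf U)^n-(-\mathbf U)^{-n}}{2j}.\tag{3}$$

Their eigenvalues are $w(\phi_i)$ and $\sin(n\phi_i)$. Applying them takes $O(n\ln(1/\eta))$ and $2n$ products, respectively.

## III. Matrix-Free GFRFT

We first choose the signs so that few eigenvalues lie near $-1$. We then encode the action of the GFRFT on the corresponding eigenvectors without storing those vectors.

### A. Sign Selection and the Singular Point $\lambda=-1$

**Definition 2 (Balanced matrix).** A unitary $\mathbf U$ is *balanced* if $\#\{i:|\phi_i|\le\delta\}\le2N\delta$ for every $\delta>0$.

**Theorem 2 (Balancing by signs).** *For every unitary $\mathbf F$, there is a sign matrix $\mathbf D$ such that $\mathbf D\mathbf F$ is balanced. It can be found with $O(N)$ spectral decompositions and $O(N^2)$ determinant evaluations.*

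*Proof.* For real diagonal $\mathbf D$, put $\Phi(\mathbf D)=|\det(\mathbf I+\mathbf D\mathbf F)|^2$. The determinant is affine in each diagonal entry, so $\Phi$ is convex in each entry. Entries in $[-1,1]$ can therefore be moved to $\pm1$, one at a time, without decreasing $\Phi$. Call this a sweep. A sweep from $\mathbf 0$ gives a sign matrix with $\Phi\ge1$.

Suppose that $\Phi(\mathbf D)\ge1$ and $\mathbf D\mathbf F$ is not balanced. For some $\delta$, it has $m>2N\delta$ eigenvalues with $|\phi_i|\le\delta$. Put $\rho=e^{-2\delta}$. Each eigenvalue $\lambda$ satisfies

$$\frac{|1+\rho\lambda|^2}{|1+\lambda|^2}=\rho\left(1+\frac{4\sinh^2\delta}{|1+\lambda|^2}\right).$$

This ratio is always at least $\rho$, and it is at least $5\rho$ for those $m$ eigenvalues. Thus

$$\Phi(\rho\mathbf D)/\Phi(\mathbf D)\ge e^{-2N\delta}5^m>(5/e)^m\ge5/e.$$

A sweep from $\rho\mathbf D$ gives a sign matrix whose value exceeds $(5/e)\Phi(\mathbf D)$. Since $\Phi\le4^N$, this can happen at most $3N$ times. ∎

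A first consequence removes the uniform-phase assumption behind the error law of [1].

**Proposition 1 (NMSE bound).** *If $\mathbf U$ is balanced, $\alpha\in[-1,1]$ and $L\ge2$, then*

$$\frac1N\Big\|\mathbf U^\alpha-\sum_{|\nu|\le L}c_\nu(\alpha)\mathbf U^\nu\Big\|_F^2\le\frac CL.$$

*Proof.* By [1, Theorem 1], the scalar truncation error at $\theta\in(-\pi,\pi)$ is at most

$$\frac{2(L+1)}{\pi\cos(\theta/2)\,((L+1)^2-\alpha^2)}.$$

At $\theta_i$, this is at most $C/(L|\phi_i|)$. The error is also at most $C$, because $g_\alpha$ has uniformly bounded variation. Summing over dyadic ranges of $|\phi_i|$ gives $\sum_i\min\{1,(L\phi_i)^{-2}\}\le CN/L$. ∎

### B. Compressed Spectral Splitting and Definition of the Operator

For the rest of this section, $\mathbf U$ is balanced and $0<\epsilon\le1$. Put $b=\lceil\ln(N/\epsilon)\rceil$, so that $N\le e^b$, and fix an integer $1\le n\le N/b$. Use Lemma 1 with $\eta=2^{-C_1b}$, where the large integer $C_1$ is chosen in Theorem 3.

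**Window.** There are $r\le N/n$ eigenvalues with $|\phi_i|\le1/(2n)$. Number them $1,\dots,r$ by increasing $\phi_i$, and let $\mathbf\Pi$ be their spectral projector. Obtain $\xi_i$ by rounding $\sin(n\phi_i)$ away from zero to a multiple of $\eta$. Then $-\frac12\le\xi_1\le\dots\le\xi_r\le\frac12$. Put

$$s=\lceil N/(nb)\rceil,\qquad d=\lfloor r/s\rfloor\le b.$$

Since $|\xi_i|\ge n|\phi_i|/2$, balance gives

$$\#\{i:|\xi_i|\le y\}\le4Ny/n\le4sby,\qquad|\xi_i|\ge1/(4N).\tag{4}$$

On the two open halves of the unit disc, define

$$f_\alpha(\zeta)=\exp\big(j\alpha(n^{-1}\arcsin\zeta\mp\pi)\big),\qquad\pm\operatorname{Re}\zeta>0.$$

By (1), $|f_\alpha(\xi_i)-e^{j\alpha\theta_i}|\le C\eta$ for $|\alpha|\le2$.

**Interpolation.** Take every $s$-th point as a node, $\mu_t=\xi_{ts}$, and put $q(z)=\prod_{t=1}^d(z-\mu_t)$. Let $P_\alpha$ be the Hermite interpolant of $f_\alpha$ at the zeros of $q^2$, counted with multiplicity. It has degree below $2d$. If $d=0$, then $q=1$ and $P_\alpha=0$.

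Divide $\{1,\dots,r\}$ into its nonempty residue classes $\mathcal C_\ell$ modulo $s$, and let $\ell(i)$ label the class of $i$. Define

$$\omega_i(z)=\prod_{i'\in\mathcal C_{\ell(i)}\setminus\{i\}}(z-\xi_{i'}),\qquad
\beta_i(\alpha)=\frac{f_\alpha(\xi_i)-P_\alpha(\xi_i)}{\omega_i(\xi_i)^2},$$

with $\beta_i=0$ if the denominator vanishes. Each $\omega_i$ has degree at most $d$.

**Sampled vertices.** Let $\mathbf V_r=[\mathbf v_1,\dots,\mathbf v_r]$. Following the maximal-volume method [15], choose $r$ rows forming a nonsingular matrix $\mathbf M$ such that no single row exchange increases $|\det\mathbf M|$ by a factor above two. By Cramer's rule, the entries of $\mathbf V_r\mathbf M^{-1}$ have modulus at most two. Hence $\|\mathbf M^{-1}\|=\|\mathbf V_r\mathbf M^{-1}\|\le2N$. There are therefore vectors $\mathbf g_\ell$, supported on these $r$ vertices, with

$$\mathbf\Pi\mathbf g_\ell=\sum_{i\in\mathcal C_\ell}\mathbf v_i,\qquad\|\mathbf g_\ell\|\le2N^{3/2}.\tag{5}$$

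Round their real and imaginary parts to multiples of $\eta$, obtaining $\tilde{\mathbf g}_\ell$.

**Definition 3 (Compressed GFRFT operator).** The cache consists of the sampled vertices, the numbers $\xi_i$ and the vectors $\tilde{\mathbf g}_\ell$. Set

$$\mathbf Y^\alpha=P_\alpha(\mathbf X)+\sum_{i=1}^r\beta_i(\alpha)\,\omega_i(\mathbf X)\tilde{\mathbf g}_{\ell(i)}\tilde{\mathbf g}_{\ell(i)}^H\omega_i(\mathbf X),\tag{6}$$

$$\mathbf Q^\alpha=(\mathbf I-\mathbf W^2)\,p_\alpha[\mathbf U]+\mathbf W\mathbf Y^\alpha\mathbf W.\tag{7}$$

If $r=0$, then $\mathbf Y^\alpha=\mathbf 0$.

One short vector thus represents a whole class of eigenvectors, and the polynomials $\omega_i$ separate them online. Their values $\omega_i(\xi_i)$ may be tiny when eigenvalues cluster. The next lemma shows that the interpolation residual is then correspondingly small.

### C. Approximation Error Analysis

**Lemma 2 (Coefficient bounds).** *For complex $|\alpha|\le2$ and all $i\le r$,*

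$$P_\alpha(\xi_i)+\beta_i(\alpha)\omega_i(\xi_i)^2=f_\alpha(\xi_i),\qquad|\beta_i(\alpha)|\le e^{Cb},\qquad\max_{|z|\le1}|P_\alpha(z)|\le e^{Cb}.$$

*The constant $C$ does not depend on $C_1$.*

*Proof. Step 1: the nodes avoid zero.* If $t$ nodes lie in $[-y,y]$, then more than $(t-1)s$ of the points $\xi_i$ do. So (4) gives $y\ge(t-1)/(4b)$. For $d\ge1$, it follows that

$$\prod_t|\mu_t|\ge\frac1{4N}\frac{(d-1)!}{(4b)^{d-1}}\ge\frac{e^{-4b}}{4N}.$$

*Step 2: contour estimates.* Let $\Gamma$ be the sum of the positively oriented boundaries of the two half-discs $\{|\zeta|\le3/4,\ \pm\operatorname{Re}\zeta\ge0\}$. On each boundary use the corresponding branch of $f_\alpha$, which extends holomorphically across it and is bounded by $C$.

On $\Gamma$, we have $|\zeta-\xi_i|\ge|\xi_i|/2\ge1/(8N)$. Step 1 then gives $|q(\zeta)|\ge e^{-Cb}$. Hermite's formulas read

$$P_\alpha(z)=\frac1{2\pi j}\int_\Gamma\frac{f_\alpha(\zeta)}{q(\zeta)^2}\,\frac{q(\zeta)^2-q(z)^2}{\zeta-z}\,d\zeta,$$

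$$f_\alpha(\xi_i)-P_\alpha(\xi_i)=\frac{q(\xi_i)^2}{2\pi j}\int_\Gamma\frac{f_\alpha(\zeta)\,d\zeta}{q(\zeta)^2(\zeta-\xi_i)}.$$

For $|z|\le1$, the difference quotient in the first formula has modulus at most $2d\,4^d$. This bounds $P_\alpha$. The second formula gives

$$|f_\alpha(\xi_i)-P_\alpha(\xi_i)|\le e^{Cb}q(\xi_i)^2.\tag{8}$$

*Step 3: interlacing.* Let $i'\ne i$ belong to the class of $i$. Assign to $i'$ the unique multiple $ts$ of $s$ in $(i'-s,i']$ if $i'>i$, and in $(i',i'+s]$ if $i'<i$. These intervals are disjoint, and $ts$ lies between $i$ and $i'$. The assignment is therefore injective, and $|\xi_i-\mu_t|\le|\xi_i-\xi_{i'}|$.

Every unassigned node satisfies $|\xi_i-\mu_t|\le1$. Hence $|q(\xi_i)|\le|\omega_i(\xi_i)|$. Together with (8), this bounds $\beta_i$. It also proves the identity when $\omega_i(\xi_i)=0$. ∎

**Theorem 3 (Spectral-norm error bound).** *For a sufficiently large absolute constant $C_1$, we have $\|\mathbf Q^\alpha-\mathbf U^\alpha\|\le\epsilon$ for all complex $|\alpha|\le2$.*

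*Proof.* Let $\mathbf X_0$ be $\mathbf X$ with its $r$ window eigenvalues replaced by the $\xi_i$. Define $\mathbf Y_0^\alpha$ by (6), using $\mathbf X_0$ and the unrounded $\mathbf g_\ell$. By (5),

$$\mathbf\Pi\,\omega_i(\mathbf X_0)\mathbf g_{\ell(i)}=\omega_i(\xi_i)\mathbf v_i.$$

Lemma 2 therefore gives $\mathbf\Pi\mathbf Y_0^\alpha\mathbf\Pi=\sum_{i\le r}f_\alpha(\xi_i)\mathbf v_i\mathbf v_i^H$.

All polynomials in (6) have degree at most $2b$ and coefficients of modulus at most $e^{Cb}$. The same bound holds for $r$, $|\beta_i|$ and $\|\mathbf g_\ell\|$. Thus $\|\mathbf Y^\alpha\|\le e^{Cb}$ and $\|\mathbf Y^\alpha-\mathbf Y_0^\alpha\|\le\eta e^{Cb}$. In particular,

$$\|\mathbf\Pi(\mathbf Y^\alpha-\mathbf U^\alpha)\mathbf\Pi\|\le\eta e^{Cb}.$$

Now write

$$\mathbf Q^\alpha-\mathbf U^\alpha=(\mathbf I-\mathbf W^2)(p_\alpha[\mathbf U]-\mathbf U^\alpha)+\mathbf W(\mathbf Y^\alpha-\mathbf U^\alpha)\mathbf W.$$

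The first term has norm at most $C\eta$, since its first factor is small for $|\phi_i|\le2a$ and its second factor is small elsewhere. The second term has norm at most $\eta e^{Cb}$, since $\|\mathbf W(\mathbf I-\mathbf\Pi)\|\le\eta$. None of these constants depends on $C_1$, so a large $C_1$ makes the total at most $e^{-b}\le\epsilon$. ∎

### D. Approximate Unitarity, Additivity and Differentiability

**Proposition 2.** *For $\alpha,\alpha'\in[-1,1]$,*

$$\|(\mathbf Q^\alpha)^H\mathbf Q^\alpha-\mathbf I\|\le3\epsilon,\qquad
\|\mathbf Q^\alpha\mathbf Q^{\alpha'}-\mathbf Q^{\alpha+\alpha'}\|\le4\epsilon,\qquad
\|\partial_\alpha\mathbf Q^\alpha-\partial_\alpha\mathbf U^\alpha\|\le\epsilon.$$

*Proof.* For the first two bounds, expand around the unitary group $\mathbf U^\alpha$ and use Theorem 3, as in [1]. For the third, apply Cauchy's estimate to the holomorphic error on the disc of radius one about $\alpha$. ∎

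### E. Complexity Analysis

**Proposition 3 (Cache and online cost).** *The cache has $O(N^2/n^2)$ bits. From it, $\mathbf Q^\alpha\mathbf x$ can be computed with $O(nb)$ products with $\mathbf U$ or $\mathbf U^H$ and $O(Nnb+N^2/n^2)$ other operations.*

*Proof.* The cache holds $O(rs)$ numbers of $O(b)$ bits each, and $rsb\le2N^2/n^2$. The coefficients of the filters, $P_\alpha$ and the $\omega_i$, and the values $\beta_i(\alpha)$, take $O(Nnb)$ operations. Applying the filters in (7) takes $O(nb)$ products.

To apply (6) to a vector $\mathbf z$, proceed as follows.

1. Compute $\mathbf X^\nu\mathbf z$ for $\nu\le2d$, and form $P_\alpha(\mathbf X)\mathbf z$.
2. Compute $\tilde{\mathbf g}_\ell^H\mathbf X^\nu\mathbf z$ for $\nu<|\mathcal C_\ell|$. These are $r$ inner products of length $r$.
3. In $O(rb)$ operations, find scalars $\gamma_{\ell\nu}$ such that the sum in (6), applied to $\mathbf z$, equals $\sum_\nu\mathbf X^\nu\sum_\ell\gamma_{\ell\nu}\tilde{\mathbf g}_\ell$. At most $r$ of these scalars are nonzero.
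4. Form the inner sums in $O(r^2)$ operations, and use Horner's rule in $\mathbf X$.

The total is $O(nb)$ products and $O(Nnb+r^2)$ other operations. ∎

To obtain the upper bound of Theorem 1, store the $N$ signs from Theorem 2 and take $n=\lfloor L/(Cb)\rfloor$.

Table I compares the methods when one product costs $T\ge N$ operations. Explicit deflation means using the same filter but storing the window eigenvectors.

**Table I. Cost for one new order and one signal, for balanced $\mathbf U$**

| Method | Cache | Online operations | Error |
|---|---|---|---|
| Cached powers [1] (forms the dense operator) | $O(LN^2)$ numbers | $O(LN^2)$ | NMSE $O(1/L)$ |
| Cached eigendecomposition | $O(N^2b)$ bits | $O(N^2)$ | $\epsilon$ |
| Explicit deflation | $O(N^2b^2/L)$ bits | $O(LT+N^2b/L)$ | $\epsilon$ |
| Definition 3 | $O(N^2b^2/L^2)$ bits | $O(LT+N^2b^2/L^2)$ | $\epsilon$ |

**Corollary 1 (A fast GFT gives a fast GFRFT).** *Suppose that $\mathbf F$ and $\mathbf F^H$ can be applied in $T$ operations, where $N\le T\le N^2/b$. After sign selection and preprocessing, the GFRFT of any order in $[-1,1]$ can be applied with spectral-norm error $\epsilon$ in $O((NTb)^{2/3})$ operations. The cache has $O((NTb)^{2/3})$ bits.*

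*Proof.* Take $n=\lfloor(N^2/(Tb))^{1/3}\rfloor$ in Proposition 3. ∎

*Remark 1.* The standard Laplacian eigenbases of paths, cycles, rectangular grids and hypercubes have $T=O(N\log N)$, in any frequency ordering. At inverse-polynomial error, the cost is then $O((N\log N)^{4/3})$.

## IV. Analysis of Optimality

**Theorem 4 (Lower bound).** *Fix $\alpha\in(-1,1)\setminus\{0\}$. There are $c_\alpha,\epsilon_\alpha>0$ such that the following holds for $0<\epsilon\le\epsilon_\alpha$ and $\ln(1/\epsilon)\le L\le c_\alpha N$. For any $(S,L)$-scheme, the complex unitary matrices at which it is $\epsilon$-accurate at order $\alpha$ have Haar measure at most*

$$2^S\exp\big(-c_\alpha N^2\ln^2(1/\epsilon)/L^2\big).$$

Taking $\alpha=1/2$ gives the lower bound of Theorem 1.

The idea is that a fractional power distinguishes the two sides of $-1$. Once one side is removed, $-1$ is an endpoint of the remaining spectrum, and polynomials resolve endpoints more finely than interior points. An accurate scheme therefore finds approximate eigenvectors unusually cheaply. We show that this is very unlikely for any fixed cache.

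### A. Auxiliary Results

We use two classical facts about a Haar unitary $\mathbf U$. They apply equally to $-\mathbf U$.

First, let $f$ be a real Lipschitz function on the circle, and put $v(f)=\sum_{\nu\ge1}\nu|\hat f_\nu|^2$. Then

$$\mathbb E\exp\Big(\sum_if(\theta_i)-N\hat f_0\Big)\le e^{v(f)}.\tag{9}$$

The left side is a normalized Toeplitz determinant, which increases with $N$ to the right side by the strong Szegő theorem [16, Chs. 2 and 6]. Applying (9) to multiples of $f$ shows that a deviation of size $y$ in a given direction has probability at most $\exp(-y^2/(4v(f)))$.

Second, the $k$-point correlation density of the eigenphases is $(2\pi)^{-k}$ times the Gram determinant of the vectors $(e^{j\nu\theta_i})_{\nu=0}^{N-1}$, $i\le k$ [17, Ch. 3].

**Lemma 3 (Cheap approximate eigenvectors are rare).** *An adaptive randomized algorithm with no cache makes at most $m$ products with a Haar unitary $\mathbf U$ or with $\mathbf U^H$. Let $\mathcal K$ be the span of the inputs to $\mathbf U$ and the outputs from $\mathbf U^H$. Let $0<\gamma<1$ and $h\ge8m\gamma$. With probability at least $1-e^{-h^2/64}$, there is no subspace of $\mathcal K$ of dimension at least $h$ on which $\|(\mathbf I+\mathbf U)\mathbf y\|\le\gamma\|\mathbf y\|$.*

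*Proof.* The history of the algorithm, including its random choices, determines $\mathcal K$ and the restriction of $\mathbf U$ to $\mathcal K$. Given the history, the restriction to $\mathcal K^\perp$ is a Haar isometry onto $(\mathbf U\mathcal K)^\perp$. This follows by induction: a nonredundant product reveals one column or row of the remaining isometry, in bases determined by the past.

Let $\mathbf P$ project onto $\mathcal K$, and let $\mathbf A$ be the compression of $\mathbf U$ to $\mathcal K$. For $|\zeta|=1$, the conditional law is invariant under $\mathbf U\mapsto\mathbf U\mathbf P+\zeta\mathbf U(\mathbf I-\mathbf P)$. Averaging over $\zeta$ gives

$$\mathbb E[\operatorname{tr}\mathbf U^\nu\mid\text{history}]=\operatorname{tr}(\mathbf U\mathbf P)^\nu=\operatorname{tr}\mathbf A^\nu,\qquad\nu\ge1.\tag{10}$$

Put $\rho=1-\gamma$ and $\psi(z)=(1-\rho z)/(1+\rho z)-1$. The function $f(\theta)=\operatorname{Re}\psi(e^{j\theta})$ has mean zero, and

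$$v(f)=\frac{\rho^2}{(1-\rho^2)^2}\le\frac1{4\gamma^2}.$$

By (10), $Z=\operatorname{Re}\operatorname{tr}\psi(\mathbf A)$ is the conditional expectation of $\sum_if(\theta_i)$. Jensen's inequality and (9) give $\mathbb Ee^{tZ}\le e^{t^2/(4\gamma^2)}$. Hence $\Pr(Z\ge y)\le e^{-\gamma^2y^2}$ for $y>0$.

Let $\mathbf R=(\mathbf I+\rho\mathbf A)^{-1}$. The Hermitian part of $\mathbf I+\psi(\mathbf A)$ is $\mathbf R^H(\mathbf I-\rho^2\mathbf A^H\mathbf A)\mathbf R$. Since $\|\mathbf A\|\le1$ and $\dim\mathcal K\le m$,

$$Z\ge\gamma\|\mathbf R\|_F^2-m.$$

If the subspace in the statement exists, then $\|(\mathbf I+\rho\mathbf A)\mathbf y\|\le2\gamma\|\mathbf y\|$ on it. This forces $\|\mathbf R\|_F^2\ge h/(4\gamma^2)$, and so $Z\ge h/(8\gamma)$. The tail bound completes the proof. ∎

Write $\Delta(\tau)=\prod_{i<i'}|\tau_i-\tau_{i'}|$.

**Lemma 4 (Random block Vandermonde matrix).** *Let $k=sd$, and let $\tau_1,\dots,\tau_k\in[0,1]$ satisfy $\Delta(\tau)^2\ge e^{-122k^2}$. Let the $G_{i\ell}$ be independent standard complex Gaussians. With probability at least $3/4$, the $k\times k$ matrix*

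$$\mathbf B_{i,(\nu,\ell)}=\tau_i^\nu G_{i\ell},\qquad0\le\nu<d,\quad1\le\ell\le s,$$

*has at least $k/2$ singular values of size at least $\sqrt s\,e^{-137d}$.*

*Proof.* Expand $\det\mathbf B$ over the ordered partitions $(A_1,\dots,A_s)$ of the rows into sets of size $d$. The resulting Gaussian monomials are orthonormal, so

$$\mathbb E|\det\mathbf B|^2=\sum_{(A_\ell)}\prod_\ell\Delta(\tau_{A_\ell})^2.$$

There are $k!/(d!)^s\ge(s/e)^k$ partitions. In a uniformly random partition, each pair of rows shares a set with probability at most $d/k$. Since all $|\tau_i-\tau_{i'}|\le1$, Jensen's inequality gives

$$\mathbb E|\det\mathbf B|^2\ge(s/e)^ke^{-122kd}.$$

Let $E_i$ be the conditional expectation of $|\det\mathbf B|^2$ given the first $i$ rows. Given the first $i-1$ rows, $E_i$ is a positive semidefinite Hermitian form in $(G_{i\ell})_\ell$ with trace $E_{i-1}$. So $E_i/E_{i-1}$ is conditionally a convex combination of standard exponential variables. By convexity, its moment of order $-1/2$ is at most $\sqrt\pi$. Iterating gives

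$$\mathbb E|\det\mathbf B|^{-1}\le\pi^{k/2}E_0^{-1/2}.$$

By Markov's inequality, with probability at least $7/8$,

$$|\det\mathbf B|^2\ge(64\pi)^{-k}E_0\ge s^ke^{-129kd}.$$

Also, $\|\mathbf B\|_F^2\le8k^2$ with probability at least $7/8$. Suppose that both events hold. The squared singular values of $\mathbf B/\sqrt s$ sum to at most $8kd$, so any subcollection has product at most $e^{8kd}$. If more than $k/2$ of these singular values were below $e^{-137d}$, then $|\det(\mathbf B/\sqrt s)|^2<e^{-129kd}$, a contradiction. ∎

### B. Proof of Theorem 4

*Step 1: parameters.* Let $K$ be a large integer depending only on $\alpha$. The constants $c,C$ below do not depend on $K$. We define the parameters anew:

$$d=\Big\lfloor\frac{\ln(1/\epsilon)}{3K^3}\Big\rfloor,\qquad M=K^3d,\qquad n=\lceil L/d\rceil,\qquad\eta=e^{-6M},$$

$$\kappa=K^{-4},\qquad\delta=\kappa/n,\qquad s=\Big\lfloor\frac{N\delta}{20d}\Big\rfloor,\qquad k=sd.$$

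Take $\epsilon_\alpha=e^{-3K^3}$. Then $1\le d\le L$, $L\le nd\le2L$ and $\epsilon^2\le\eta$. Since $N\delta/(20d)\ge N/(40K^4L)$, a small $c_\alpha$ makes $s$, and hence $k$, larger than any prescribed constant. Moreover,

$$20k\le N\delta\le40k,\qquad k\ge cK^{-7}N\ln(1/\epsilon)/L.\tag{11}$$

Fix a string $\sigma$, and let $\mathbf F$ be Haar distributed. Then $\mathbf U=\mathbf D_\sigma\mathbf F$ is also Haar distributed, and products with $\mathbf F$ and $\mathbf U$ are interchangeable. Let $\mathcal A$ be the online algorithm with cache $\sigma$ and order $\alpha$. Let $\Omega_\sigma$ be the event that $\mathcal A$ is $\epsilon$-accurate.

By (11) and a union bound over $\sigma$, it suffices to prove $\Pr(\Omega_\sigma)\le e^{-ck^2}$. We use Lemma 1 and (3) with the present $n$ and $\eta$.

*Step 2: a regular spectrum.* We claim that the following hold except with probability $3e^{-ck^2}$.

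- **(R1)** $\operatorname{tr}\mathbf W\le41K^4dk$.
- **(R2)** There are $k$ indices with $0<\phi_i<\delta$ for which the numbers $\tau_i=\sin(n\phi_i)/\kappa\in(0,1)$ satisfy $\Delta(\tau)^2\ge e^{-122k^2}$.

For (R1), the mean of $\operatorname{tr}\mathbf W$ is at most $N/n\le40K^4k$. Parseval's identity gives $v(w)\le\deg(w)/n\le CM$. Apply (9) with deviation $Mk$.

For (R2), let $f$ be the tent function of height one on $[0,\delta]$. The mean of $\sum_if(\phi_i)$ is $N\delta/(4\pi)>3k/2$. With normalized $L^2$ norms, $v(f)\le\|f\|_2\|f'\|_2\le1$. So, except with probability $e^{-k^2/16}$, at least $k$ of the $\phi_i$ lie in $(0,\delta)$.

To control their spacing, put $u_i=\phi_i/\delta$. In the Gram determinant for the correlation density, replace the vectors by their successive divided differences in $u$. This extracts the factor $\Delta(u)^2$. A divided difference of order $t$ has norm at most $\sqrt N(N\delta)^t/t!\le\sqrt Ne^{N\delta}$. By Hadamard's inequality, the density is at most $N^ke^{2kN\delta}\Delta(u)^2$.

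The expected number of $k$-subsets in $(0,\delta)$ with $\Delta(u)^2\le e^{-121k^2}$ is therefore at most

$$\frac{(N\delta)^k}{k!}\,e^{80k^2-121k^2}\le e^{40k-41k^2}\le e^{-k^2}.$$

Finally, $|\tau_i-\tau_{i'}|\ge|u_i-u_{i'}|/2$, which proves (R2).

In Steps 3–5, fix $\mathbf U\in\Omega_\sigma$ satisfying (R1) and (R2).

*Step 3: removing one side of the singular point.* Draw independent standard complex Gaussian vectors $\mathbf x_1,\dots,\mathbf x_s$, and compute

$$\mathbf z_\ell=\mathcal A(\mathbf W\mathbf x_\ell)-e^{j\pi\alpha}p_\alpha[-\mathbf U]\,\mathbf W\mathbf x_\ell.$$

Let $\chi(\phi)=-2j\sin(\pi\alpha)e^{j\alpha\phi}$ for $0<\phi\le1/(2n)$, and let $\chi=0$ elsewhere. By (1) and Lemma 1, the difference

$$e^{j\alpha\theta_i}-e^{j\pi\alpha}p_\alpha(\phi_i)-\chi(\phi_i)$$

is $O(\eta)$ for $|\phi_i|\le1/(2n)$. Elsewhere it is bounded, and there $w^2\le\eta w$. Since $\mathcal A$ is accurate and $\epsilon^2\le\eta$, we obtain

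$$\mathbf z_\ell=\chi[-\mathbf U]\mathbf W\mathbf x_\ell+\mathbf e_\ell,\qquad\mathbb E\|\mathbf e_\ell\|^2\le C\eta\operatorname{tr}\mathbf W.\tag{12}$$

*Step 4: concentrating at the endpoint.* Let $\mathcal T_M$ be the Chebyshev polynomial of degree $M$. For $0\le\nu<d$, put

$$t_\nu(\xi)=\Big(\frac\xi\kappa\Big)^\nu\frac{\mathcal T_M(1+2\kappa-\xi)}{\mathcal T_M(1+\kappa)}.$$

The Chebyshev quotient is at least one on $[0,\kappa]$. Also, $\mathcal T_M(1+\kappa)\ge\frac12e^{M\sqrt\kappa}=\frac12e^{Kd}$ and $\mathcal T_M(3)\le6^M$. Hence

$$|t_\nu|\le2K^{4d}e^{-Kd}\ \text{ on }[2\kappa,1],\qquad|t_\nu|\le K^{4d}6^M\ \text{ on }[-1,1].\tag{13}$$

Let $\mathbf Z$ be the $N\times k$ matrix with columns $t_\nu(\mathbf X)\mathbf z_\ell$. Let $\mathbf\Pi_0$ be the spectral projector for $0<\phi_i\le4\delta$. Write $\mathbf Z=\mathbf Z_0+\mathbf Z_1$, where $\mathbf Z_0$ has columns

$$\mathbf\Pi_0\,t_\nu(\mathbf X)\chi[-\mathbf U]\mathbf W\mathbf x_\ell.$$

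For $4\delta<\phi\le1/(2n)$, we have $\sin(n\phi)\ge2\kappa$. Also, $36^M\eta\le e^{-2M}\le e^{-2Kd}$. Thus (12), (13) and (R1) give

$$\begin{aligned}\mathbb E\|\mathbf Z_1\|_F^2&\le CkK^{8d}\big(e^{-2Kd}+36^M\eta\big)\operatorname{tr}\mathbf W\\&\le Cks\,d^2K^{8d+4}e^{-2Kd}\le\frac{ks}{16}e^{-Kd}.\end{aligned}$$

The last inequality holds for all $d\ge1$ once $K$ is large. By Markov's inequality, with probability at least $3/4$, at most $k/4$ singular values of $\mathbf Z_1$ exceed $\sqrt s\,e^{-Kd/2}$.

*Step 5: a large approximate eigenspace.* Express $\mathbf W\mathbf Z_0$ in the eigenbasis of $\mathbf U$, and keep the $k$ rows from (R2). They are the rows of the matrix in Lemma 4, with $G_{i\ell}=\mathbf v_i^H\mathbf x_\ell$, multiplied by

$$w(\phi_i)^2\chi(\phi_i)\,\frac{\mathcal T_M(1+2\kappa-\kappa\tau_i)}{\mathcal T_M(1+\kappa)}.$$

These factors have modulus at least $|\sin\pi\alpha|$. Combine Lemma 4 with Step 4. With probability at least $1/2$, there is a subspace $\mathcal E\subset\mathbb C^k$ of dimension at least $k/4$ on which

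$$\|\mathbf W\mathbf Z_0\mathbf u\|\ge|\sin\pi\alpha|\sqrt s\,e^{-137d}\|\mathbf u\|,\qquad\|\mathbf Z_1\mathbf u\|\le\sqrt s\,e^{-Kd/2}\|\mathbf u\|.$$

For large $K$, this implies $\|\mathbf Z_1\mathbf u\|\le\kappa\|\mathbf W\mathbf Z_0\mathbf u\|$. Hence $\|\mathbf W\mathbf Z\mathbf u\|\ge\frac12\|\mathbf W\mathbf Z_0\mathbf u\|$, and $\mathbf W\mathbf Z$ is injective on $\mathcal E$.

Lemma 1 gives $\|(\mathbf I+\mathbf U)\mathbf W\|\le1/(2n)$. For $\mathbf u\in\mathcal E$, it follows that

$$\|(\mathbf I+\mathbf U)\mathbf W\mathbf Z\mathbf u\|\le\Big(4\delta+\frac\kappa{2n}\Big)\|\mathbf W\mathbf Z_0\mathbf u\|\le10\delta\|\mathbf W\mathbf Z\mathbf u\|.\tag{14}$$

*Step 6: counting products.* Since $\sigma$ is fixed, the computation of $\mathbf W\mathbf Z$ is a randomized algorithm with no cache, defined for every $\mathbf U$. For each $\ell$, it runs $\mathcal A$ once, applies the filters and the Chebyshev quotient, and then takes $d-1$ successive products with $\mathbf X$. Finally, let it apply $\mathbf U$ to each column of $\mathbf W\mathbf Z$, so that these columns lie in the space $\mathcal K$ of Lemma 3. The number of products is at most

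$$m=CsnM=\frac{Ck}{K\delta}.$$

Take $\gamma=10\delta$ and $h=k/4$. For large $K$, we have $\gamma<1$ and $h\ge8m\gamma$. By Lemma 3, a subspace as in (14) occurs with probability at most $e^{-k^2/1024}$. By Steps 2–5, it occurs with probability at least $\frac12(\Pr(\Omega_\sigma)-3e^{-ck^2})$. Therefore

$$\Pr(\Omega_\sigma)\le2e^{-k^2/1024}+3e^{-ck^2}.$$

As $k$ is large, this is the bound required in Step 1. ∎

*Remark 2 (Total cost).* Let $\epsilon\le\min\{\epsilon_0,1/N\}$ and $N\le T\le N^2/b$. In the range of Theorem 1, every scheme accurate for all unitary matrices satisfies

$$LT+S\ge LT+cN^2b^2/L^2\ge c(NTb)^{2/3}.$$

So Corollary 1 has the optimal order for the sum of product cost and cache size among these schemes.

## V. Conclusion

For complex unitary GFT matrices with signs chosen offline, and in the high-accuracy range of Theorem 1, a GFRFT using $L$ black-box products requires $\Theta(N^2\log^2(1/\epsilon)/L^2)$ cached bits. Sign selection controls the spectrum near $-1$ for every graph. Compressed spectral splitting then attains the bound while approximately preserving unitarity, additivity and order derivatives.

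The construction applies to real and complex GFT matrices, but it needs the freedom to choose signs unless the given matrix is already balanced. The lower bound concerns black-box access and the complex Haar ensemble, so it does not exclude faster methods for particular graphs. A lower bound for real orthogonal matrices with free signs, a floating-point error analysis and numerical experiments are not provided here.
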